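# The Price of Unknown Short-Run Dynamics: A Sharp Second-Order Power Envelope for Gaussian No-Cointegration Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much local power a no-cointegration test must give up to control size under unknown short-run dynamics. The model has Gaussian errors, an intercept but no trend, a zero initial value and a fixed number of regressors. The normalized spectral density is bounded away from zero and satisfies a fixed curvature bound $\ell^2$ at frequency zero. Among all tests that keep their level on this class, the smallest loss relative to the oracle power at white noise is a constant times $(\ell/T)^{2/3}$, up to smaller terms. We find the constant, the exact trade-off between size distortion and size-corrected power at this order, and tests that attain both. The constant has two terms. One is the cost of the unknown long-run covariance matrix. The other is the cost of unknown leads and lags between errors and regressors, and it calls for a new lag window. The second term is positive for a known cointegrating vector with endogenous regressors and vanishes under the invariance shared by residuals-based tests.

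## 1 Introduction

No-cointegration tests protect applied work against spurious regressions only if their size is under control, and size depends on short-run dynamics that the researcher does not know. The tests of Engle and Granger (1987) and Phillips and Ouliaris (1990) handle these dynamics through a lag length or a bandwidth. Reichold (2022) removes this choice by applying Breitung's (2002) variance ratio to the regression residuals. In his simulations the resulting test has smaller size distortions than the standard tests but less local asymptotic power. He also finds that local asymptotic power is a poor guide to power in samples of the usual length. Wardak and Karmakar (2026) document a related trade-off between size and power for the unit root tests of Ng and Perron (2001).

These findings raise the question of how much power *every* test must lose in exchange for a given accuracy of size. Existing optimality theory does not answer it. The envelopes of Elliott, Rothenberg and Stock (1996), Elliott, Jansson and Pesavento (2005), Elliott and Pesavento (2009) and Zhou (2023) are first-order results, and to first order short-run dynamics are free. The impossibility results of Faust (1996) and Müller (2008) lie at the other extreme, where the dynamics are almost unrestricted.

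The closest earlier work concerns the mean of a stationary Gaussian series. Building on Sun, Phillips and Jin (2008), Lazarus, Lewis and Stock (2021) derive a size–power frontier of order $T^{-2/3}$ within the class of kernel and orthogonal series tests, and show that the quadratic spectral (QS) kernel attains it. Dou (2024) derives optimal tests in the location model under a bound on persistence. The cointegration problem differs in two ways. Its limit experiment is nonstandard, and its likelihood ratio contains the stochastic area between errors and regressors, which is sensitive to the phase of their cross-spectrum.

This paper derives the second-order envelope for no-cointegration tests, over all tests, in the Gaussian model of Section 2. The smallest power loss at white noise among tests of level $\alpha$ is

$$\Big(\tfrac35(3\pi)^{2/3}\,\gamma_1^{5/3}+\frac{3\vartheta}{2^{4/3}\pi}\,\gamma_2^{5/3}\Big)\,k\,p_0\,(\ell/T)^{2/3}+o(T^{-2/3}).$$

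Here $\vartheta\approx2.710$ is universal, and $k,p_0,\gamma_1,\gamma_2$ are features of the limiting Neyman–Pearson test. The first term carries the QS trade-off over to a bound for all no-cointegration tests. The second has no counterpart in the location model. Against a single alternative with local parameter $c$ and squared long-run correlation $R^2$,

$$\gamma_2^2=\frac{c^2R^2}{2(1-R^2)}.$$

The attaining test uses the QS window for the long-run covariance and a different window for the one-sided long-run covariance. The bound applies to data-driven and tuning-parameter-free tests alike.

Three known ideas enter the proofs. Least favorable one-dimensional subproblems and thresholded weights come from minimax linear estimation (Sacks and Ylvisaker, 1978; Donoho, 1994). The quadratic power loss from perturbing a likelihood ratio appears in Bickel, Chibisov and van Zwet (1981). Correcting a stochastic integral by a one-sided covariance estimate is the device of Phillips and Hansen (1990).

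Section 2 sets out the model. Section 3 constructs the tests and states the results. Section 4 evaluates the bound in an example, and Section 5 concludes. Proofs are in the Appendix.

We write $\langle X,Y\rangle=\operatorname{tr}(X'Y)$, $\|X\|$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm and $P\varphi$ for the rejection probability of a test $\varphi$ under $P$. Limits are taken as $T\to\infty$.

## 2 The Model and Assumptions

Consider the model of Reichold (2022) with an intercept and a fixed number $m\ge0$ of regressors,

$$x_t=x_{t-1}+v_t,\qquad y_t=a_0+x_t'\beta+u_t,\qquad u_t=(1+c/T)u_{t-1}+\xi_t .$$

It is observed at $t=0,\dots,T$, with $u_0=0$ and $x_0$ an unknown constant. The null hypothesis is $c=0$. Let $n=m+1$, and standardize $(\xi_t,v_t')'$ by a block triangular root of its long-run covariance matrix. This gives

$$\begin{pmatrix}y_t\\x_t\end{pmatrix}=a+Bz_t,\qquad \Delta z_t=T^{-1}\Pi_\delta z_{t-1}+\varepsilon_t,\qquad z_0=0,\qquad \Pi_\delta=c\begin{pmatrix}1&\delta'\\0&0\end{pmatrix},\tag{2.1}$$

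where $B$ is nonsingular, $\varepsilon_t$ has long-run covariance $I$, and $\delta'\delta=R^2/(1-R^2)$. Let $F(\lambda)=\sum_h\mathbb E(\varepsilon_t\varepsilon_{t+h}')e^{-ih\lambda}$ be $2\pi$ times the spectral density of $\varepsilon_t$.

**Assumption 1.** The process $\{\varepsilon_t\}$ is stationary, centered and Gaussian. For fixed $\ell>0$ and $\underline f\in(0,1)$, the function $F$ belongs to the class $\mathcal F(\ell)$ of continuous spectra such that, for some real antisymmetric matrix $A$ and all $|\lambda|\le\pi$,

$$F(\lambda)\ge\underline fI,\qquad \|\operatorname{Re}F(\lambda)-I\|\le\ell^2\lambda^2,\qquad \|\operatorname{Im}F(\lambda)-A\lambda\|\le\ell^2\lambda^2.\tag{2.2}$$

After standardization, every stationary and invertible Gaussian VARMA process satisfies Assumption 1 for some $\ell$ and $\underline f$. No smoothness beyond continuity is required away from frequency zero.

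Let $\mathcal P_0$ be the set of null laws as $a$, $B$ and $F\in\mathcal F(\ell)$ vary. Write $P_F$ for the null law with $a=0$ and $B=I$. Fix $c<0$ and a compactly supported probability measure $\mu$ for $\delta$. Write $\bar P_F$ for the $\mu$-mixture of the laws (2.1) with $a=0$ and $B=I$. Two choices of $\mu$ are of main interest.

* **A point mass.** Since $\mathcal P_0$ is closed under affine transformations, this covers any single alternative. It gives the envelope for a known cointegrating vector, and for a unit root test if $m=0$.
* **The uniform law on a sphere.** The variance ratio, ADF, MSB and $\widehat Z_\alpha$ tests with an intercept are invariant to $a$ and to block upper triangular $B$. The power of any such test at white noise depends on $\delta$ only through $R^2$, so it equals its power under this mixture.

The benchmark is the power of an oracle that knows $a$, $B$ and that the errors are white noise,

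$$\pi_T(\alpha)=\sup\{\bar P_I\varphi:\ P_I\varphi\le\alpha\}.$$

Fix $\alpha\in(0,1)$. The *size distortion* and the *size-corrected power loss* of a test are

$$D(\varphi)=\sup_{P\in\mathcal P_0}|P\varphi-\alpha|,\qquad \Lambda(\varphi,F)=\pi_T(P_F\varphi)-\bar P_F\varphi .$$

Throughout, $\eta=(\ell/T)^{2/3}$.

## 3 Asymptotic Theory

### 3.1 The Oracle Test

For $n\times n$ matrices $S$ and $M$ define

$$v(S,M)=\log\int\exp\Big\{\operatorname{tr}(\Pi_\delta S)-\frac c2-\frac12\operatorname{tr}(\Pi_\delta M\Pi_\delta')\Big\}\,d\mu(\delta).$$

Let $W$ be an $n$-dimensional standard Brownian motion, $S=\int_0^1W\,dW'+I/2$ and $M=\int_0^1WW'$. The oracle's limiting log likelihood ratio is $V=v(S,M)$. Lemma 3 shows that $V$ has a smooth density $p$. Define

$$\mathbb P(V>\kappa)=\alpha,\qquad k=e^\kappa,\qquad p_0=p(\kappa)>0 .$$

Short-run dynamics disturb this test in two ways. They rescale $W$, and they shift the antisymmetric part of $S$, which is the stochastic area. Let $v_S$ be the gradient of $v$ in $S$, evaluated at $(S,M)$. Define the symmetric random matrix $\dot V$ by

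$$\langle\dot V,X\rangle=\frac{d}{dt}\,v(B_tSB_t',B_tMB_t')\Big|_{t=0}\quad\text{for symmetric }X,$$

where $B_t$ is upper triangular with positive diagonal and $B_tB_t'=I+tX$. The two sensitivities are

$$G_1=\mathbb E[\dot V\mid V=\kappa],\qquad G_2=\tfrac12\,\mathbb E[v_S-v_S'\mid V=\kappa],\qquad\gamma_i=\|G_i\| .$$

They depend only on $(c,\mu,\alpha,m)$. The continuous versions of the conditional expectations are meant (Lemma 3).

### 3.2 A Feasible Test

Define the spectral weights

$$g_1(x)=(1-x^2)_+,\qquad g_2(x)=(1-\nu x^2-|x|^3)_+-(\nu x^2-|x|^3-1)_+,$$

where $\nu\approx2.202$ is determined by $\int g_2=0$. Put $r(x)=(1-g_2(x))/x$ and $\vartheta=\int_0^\infty r^2\approx2.710$. The constant of the frontier is

$$K=\frac25(3\pi)^{2/3}\gamma_1^{5/3}+\frac{\vartheta}{2^{1/3}\pi}\gamma_2^{5/3}.\tag{3.1}$$

The associated lag windows are

$$\mathcal K_1(y)=\frac32\int_0^1g_1(x)\cos(xy)\,dx,\qquad\mathcal K_2(y)=\frac1\pi\int_0^\infty g_2(x)\frac{\sin(xy)}x\,dx .$$

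Let $e_t=\Delta(y_t,x_t')'$. For a bandwidth $b$ set

$$\widehat\Omega_b(e)=\frac1T\sum_{s,t}\mathcal K_1\Big(\frac{t-s}b\Big)e_se_t',\qquad\widehat A_b(e)=\frac1T\sum_{s,t}\mathcal K_2\Big(\frac{t-s}b\Big)e_se_t' .$$

The first is the QS estimator (Andrews, 1991). The second is the sample area, corrected by a one-sided covariance estimator with lag window $1-2\mathcal K_2(y)$, $y\ge0$. This window is $1+O(y^3)$ at the origin, and so is flatter than the QS window.

For a parameter $\tau>0$ choose

$$b_0=T^{1/5},\qquad b_1=\Big(\frac{\ell^2T}{3\pi\tau\gamma_1}\Big)^{1/3},\qquad b_2=\Big(\frac{\ell^2T}{2\tau\gamma_2}\Big)^{1/3}.\tag{3.2}$$

If $\gamma_i=0$, set $b_i=T^{1/3}$; the corresponding term below then drops out.

Let $\psi_j(t)=\sqrt{2/(T+1)}\sin(\pi jt/(T+1))$. Let $\tilde e$ be the residual from regressing each component of $e$ on $\psi_1,\dots,\psi_J$, where $J=\lceil\log T\rceil$. With $\bar e=T^{-1/2}\sum_te_t$, compute

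$$\widehat S=\tfrac12\bar e\bar e'+\widehat A_{b_0}(e),\qquad\widehat M=\frac1{T^2}\sum_{t=1}^T\Big(\sum_{s<t}e_s\Big)\Big(\sum_{s<t}e_s\Big)',$$

$$\widehat\Omega_0=\widehat\Omega_{b_0}(\tilde e),\qquad\widehat\Omega_1=\widehat\Omega_{b_1}(\tilde e),\qquad\widehat\Delta=\widehat A_{b_0}(\tilde e)-\widehat A_{b_2}(\tilde e).$$

Let $\widehat B$ be upper triangular with positive diagonal and $\widehat B\widehat B'=\widehat\Omega_0$. Write $X^\circ=\widehat B^{-1}X\widehat B^{-1\prime}$. The test statistic is

$$\Xi=v(\widehat S^\circ,\widehat M^\circ)-\langle G_1,\widehat\Omega_1^\circ-I\rangle-\langle G_2,\widehat\Delta^\circ\rangle.\tag{3.3}$$

Its first term is a plug-in likelihood ratio. The other two terms replace the pilot bandwidth $b_0$ by longer ones, but only in the two directions that matter for size.

The test $\varphi_\tau$ rejects if $\Xi>x_T$. The critical value solves $P_I(\Xi>x_T)=\alpha_T$ and can be simulated. Unless stated otherwise, $\alpha_T=\alpha$.

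The statistic is invariant to $a$ and to upper triangular $B$ with positive diagonal. Every nonsingular matrix is such a $B$ times an orthogonal matrix, and $\mathcal F(\ell)$ is closed under orthogonal conjugation. Hence every null rejection probability of $\varphi_\tau$ equals $P_F\varphi_\tau$ for some $F\in\mathcal F(\ell)$.

**Proposition 1.** *Let Assumption 1 hold, fix $\tau>0$ and let $\alpha_T=\alpha+O(\eta)$. Then*

$$\sup_{F\in\mathcal F(\ell)}|P_F\varphi_\tau-\alpha_T|=\tfrac12p_0K\tau^{2/3}\eta+o(\eta),$$

*and, uniformly in $F\in\mathcal F(\ell)$,*

$$\Lambda(\varphi_\tau,F)=kp_0K\tau^{-1/3}\eta+o(\eta).$$

### 3.3 The Frontier and the Envelope

The main results show that no test improves on Proposition 1. Infima and suprema over $\varphi$ run over all tests, including randomized and non-invariant ones.

**Theorem 1 (size–power frontier).** *Let Assumption 1 hold and let $K>0$. For every fixed $d>0$,*

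$$\inf_{\varphi:\,D(\varphi)\le d\eta}\ \sup_{F\in\mathcal F(\ell)}\Lambda(\varphi,F)=\Big(\frac{k^2p_0^3K^3}{2d}\Big)^{1/2}\eta+o(\eta).$$

*The same expansion holds with $\Lambda(\varphi,I)$ in place of the supremum.*

**Theorem 2 (second-order envelope).** *Under Assumption 1,*

$$\sup\Big\{\bar P_I\varphi:\ \sup_{P\in\mathcal P_0}P\varphi\le\alpha\Big\}=\pi_T(\alpha)-\tfrac32\,kp_0K\,(\ell/T)^{2/3}+o(T^{-2/3}).$$

*The test with $\tau=1$ and $\alpha_T=\alpha-\frac12p_0K\eta-o(\eta)$, for a suitable $o(\eta)$ term, has level $\alpha$ and attains this value.*

The loss in Theorem 2 is incurred although the errors are in fact white noise. It therefore cannot be avoided by learning the dynamics from the data, as in the non-adaptation results of Armstrong and Kolesár (2018) for regression. The following consequences are immediate.

**Corollary 1.** *Let Assumption 1 hold and let $K>0$.*

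1. *If $D(\varphi)=o(T^{-2/3})$, then $T^{2/3}\Lambda(\varphi,I)\to\infty$.*
2. *If a test has level $\alpha$ on $\mathcal F(\ell_2)$, its loss $\pi_T(\alpha)-\bar P_I\varphi$ is asymptotically at least $(\ell_2/\ell_1)^{2/3}$ times the optimal loss for $\ell_1<\ell_2$. No test attains the envelope for two values of $\ell$.*

In this sense, a test without tuning parameters cannot be second-order optimal for all degrees of serial dependence.

**Remark 1 (a single alternative).** If $\mu$ is a point mass at $\delta$, then $v_S=\Pi_\delta'$, so

$$\gamma_2=|c|\sqrt{\frac{R^2}{2(1-R^2)}}.$$

If $\delta=0$, then $V+c/2=-\frac12\big(c^2\int W_1^2-cW_1(1)^2\big)<0$ and $\gamma_1=|\kappa+c/2|>0$. Thus $K>0$ for every single alternative, and the second term of (3.1) is present exactly when $R^2>0$.

**Remark 2 (an unknown cointegrating vector).** If $\mu$ is symmetric about zero, changing the sign of the last $m$ components of $W$ shows that $G_2=0$. Leads and lags then cost nothing at this order. For $m=1$ and $\mu$ uniform on two points $\pm\delta$, we have $K>0$ whenever $|c|>2\log(2/\alpha)$. Indeed, $\operatorname{tr}\dot V$ is a weighted mean of the two values of $\operatorname{tr}(\Pi_\delta S)-\frac12\operatorname{tr}(\Pi_\delta M\Pi_\delta')$, so $\operatorname{tr}\dot V\le V+c/2+\log2$. Markov's inequality gives $\kappa\le\log(1/\alpha)$, and hence $\operatorname{tr}G_1<0$.

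## 4 The Magnitude of the Loss

Take $\delta=0$, $c=-7$ and $\alpha=0.05$, where the first-order envelope is about one half. Interpolating the asymptotic critical values in Elliott, Rothenberg and Stock (1996) gives $\kappa\approx1.87$, $\gamma_1\approx1.63$ and $p_0\approx0.075$. The leading term of the loss in Theorem 2 is then roughly $2.9\,(\ell/T)^{2/3}$.

Moving average errors $\xi_t=\epsilon_t-\theta\epsilon_{t-1}$, independent of random walk regressors, require $\ell=\sqrt\theta/(1-\theta)$. For $\theta=0.6$, one of Reichold's (2022) designs, the leading term is about $0.2$ at $T=100$ and $0.1$ at $T=250$. These figures evaluate an asymptotic term and are not finite-sample bounds. They do suggest why first-order power comparisons are uninformative at such sample sizes.

## 5 Summary and Conclusion

Under a curvature bound on a Gaussian spectrum, the trade-off between size and power of no-cointegration tests has an exact second-order description that covers all tests. It consists of a long-run covariance term and a lead–lag term, and an explicit statistic with two lag windows attains it.

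The lower bound in Theorem 2 remains valid for any larger null hypothesis, including non-Gaussian ones. Attainment is proved only under Assumption 1. Linear trends, large initial values, and growing $\ell$ or $m$ are not covered.

## Appendix A: The Lag Windows

As $\nu$ increases from zero, $\int g_2$ decreases continuously and strictly from a positive value to $-\infty$. So $\nu$ is well defined. For $x>0$, $r(x)$ is the point of $[\nu x-x^2,\nu x+x^2]$ nearest to $1/x$. Hence

$$|r(x)-\nu x|\le x^2,\qquad r(x)-\nu x=x^2\operatorname{sign}g_2(x)\quad\text{if }g_2(x)\neq0 .\tag{A.1}$$

For each $x>0$, the value $g_2(x)$ minimizes $(1-y)^2/x^2+2x|y|+2\nu y$ over $y$. Thus $g_2$ minimizes $\int_0^\infty(1-g)^2x^{-2}\,dx+2\int_0^\infty x|g|\,dx$ subject to $\int_0^\infty g=0$. Dilations preserve the constraint, and differentiating along them gives

$$\int_0^\infty x|g_2(x)|\,dx=\vartheta/4 .\tag{A.2}$$

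The functions $g_1$, $xg_1$, $g_2$ and $r$ are continuous, vanish at infinity and have derivatives of bounded variation. Two integrations by parts show that $\mathcal K_1$, $\mathcal K_1'$, $\mathcal K_2'$ and $\mathcal K_2-\frac12\operatorname{sign}$ are $O(y^{-2})$. In particular, both windows have bounded variation. The numerical values of $\nu$ and $\vartheta$ are not used below.

## Appendix B: Proofs

By invariance take $a=0$ and $B=I$, and stack $e_t=\Delta z_t$ into $e\in\mathbb R^{nT}$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $T$, on $F\in\mathcal F(\ell)$ or on $\delta\in\operatorname{supp}\mu$. They may depend on the exponent $q$, which is arbitrary unless stated otherwise.

For a matrix function $X$, let $\mathcal T(X)$ be the block Toeplitz matrix with $(s,t)$ block $(2\pi)^{-1}\int_{-\pi}^\pi X(\lambda)e^{i(t-s)\lambda}d\lambda$. Let $C$ be the $T\times T$ matrix with $C_{ts}=T^{-1}1\{s<t\}$, and let $\mathcal L=(I-C\otimes\Pi_\delta)^{-1}$. Since $\|C^j\|\le1/(j-1)!$, the operator norms of $\mathcal L$ and $\mathcal L^{-1}$ are bounded, and $\|\mathcal L-I\|\lesssim1$.

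The covariance of $e$ is $\mathcal T(F)$ under the null and $\mathcal L\mathcal T(F)\mathcal L'$ under the alternative $\delta$. Call these laws *model laws*. Their covariances have eigenvalues bounded away from zero and infinity. Under any of them, a centered quadratic form with matrix $Q$ has $L^q$ norm $\lesssim\|Q\|$.

Let $L=d\bar P_I/dP_I$. For fixed $\delta$, the likelihood ratio has $q_0$-th moment $\prod_i\omega_i^{q_0/2}(1+q_0(\omega_i-1))^{-1/2}$, where the $\omega_i$ are the eigenvalues of $(\mathcal L\mathcal L')^{-1}$. Since $\sum_i(\omega_i-1)^2\lesssim1$, we get $\|L\|_{q_0}\lesssim1$ for some $q_0>1$.

Under $P_I$, realize $e_t$ as $\sqrt T\,(W(t/T)-W((t-1)/T))$. Then

$$\log L=v\Big(T^{-1}\sum_{s<t}e_se_t'+I/2,\ \widehat M\Big),$$

and both arguments are within $O(T^{-1/2})$ of $(S,M)$ in $L^q$. The first argument differs from $\widehat S$ by $\frac12(I-T^{-1}\sum_te_te_t')$ and by a centered quadratic form whose matrix has squared norm $O(b_0/T)$. All derivatives of $v$ of order at least one are bounded. With $\widehat V=v(\widehat S,\widehat M)$, it follows that

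$$\|\widehat S-S\|_q+\|\widehat M-M\|_q+\|\widehat V-V\|_q+\|\log L-V\|_q\lesssim T^{-2/5}.\tag{B.1}$$

### B.1 The Effect of the Spectrum

Under $P_F$ put $O_i=\mathbb E\widehat\Omega_{b_i}(e)-I$ and $A_i=\mathbb E\widehat A_{b_i}(e)$. Define

$$\beta(F)=\langle G_2,A_2\rangle-\langle G_1,O_1\rangle .$$

**Lemma 1.** *For $i=0,1,2$,*

$$\|O_i\|\le\frac{\ell^2}{5b_i^2}+O(T^{-1}),\qquad\|A_i\|\le\frac{\vartheta\ell^2}{4\pi b_i^2}+O(T^{-1}\log T).$$

*Consequently, $|\beta(F)|\le\frac12K\tau^{2/3}\eta+o(\eta)$.*

**Proof.** Let $F_T$ be the Fejér mean of $F$. Then

$$O_i=\frac34\int g_1(x)\{\operatorname{Re}F_T(x/b_i)-I\}\,dx,\qquad A_i=-\frac1{2\pi}\int g_2(b_i\lambda)\frac{\operatorname{Im}F_T(\lambda)}\lambda\,d\lambda .\tag{B.2}$$

The matrix $A$ in (2.2) is bounded, because $F\ge0$ and $\operatorname{Re}F$ is bounded. The Fejér kernel is symmetric with second moment $O(T^{-1})$. So for $|\lambda|\le1$, the last two bounds in (2.2) hold for $F_T$ with an additional $O(T^{-1})$. This gives the bound on $O_i$.

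In $A_i$, the term $A\lambda$ contributes nothing, since $\int g_2=0$. The term $\ell^2\lambda^2$ contributes at most $\vartheta\ell^2/(4\pi b_i^2)$ by (A.2). The $O(T^{-1})$ term contributes $O(T^{-1}\log T)$ on $|\lambda|>T^{-2}$. On $|\lambda|\le T^{-2}$, Bernstein's inequality gives $\|\operatorname{Im}F_T(\lambda)\|\lesssim T|\lambda|$, which contributes $O(T^{-1})$. Inserting (3.2) yields the last claim. $\square$

Collect the ingredients of $\Xi$ and their approximate mean shifts in

$$Z=(\widehat S,\ \widehat M,\ \widehat\Omega_0-I,\ \widehat\Omega_1-I,\ \widehat\Delta),\qquad\zeta=(A_0,\ 0,\ O_0,\ O_1,\ A_0-A_2).$$

Lemma 1 gives $\|\zeta\|\lesssim T^{-2/5}$.

**Lemma 2.** *Under every model law, $\|Z\|_q\lesssim1$, $\|\widehat\Omega_0-I\|_q\lesssim T^{-2/5}$ and $\|\widehat\Omega_1-I\|_q+\|\widehat\Delta\|_q\lesssim T^{-1/3}$. Let $H(Z)$ and its derivatives up to order three be bounded by $\mathfrak m$ times a fixed polynomial in $\|Z\|$. Then, under the null and under each alternative $\delta$,*

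$$\mathbb E_FH-\mathbb E_IH=\sum_a\zeta_a\,\mathbb E_I\partial_aH+O(\mathfrak mT^{-4/5}).$$

**Proof.** Up to a constant, each entry of $Z$ is $e'Q_ae$ with $Q_a$ symmetric. We write $Q\psi_j$ for $Q(\psi_j\otimes I_n)$.

Before the projection onto $\tilde e$, the underlying $T\times T$ weight matrices have rows and columns of supremum and total variation $O(T^{-1})$. The partial sums of $\psi_j$ are $O(T^{1/2}/j)$. Summation by parts gives

$$\|Q_a\psi_j\|+\|C\psi_j\|+T^{-1/2}|1_T'\psi_j|\lesssim1/j,\qquad j=1,\dots,T.\tag{B.3}$$

The projection preserves this bound.

*The null.* Let $E=\mathcal T(F-I)$ and $\mathcal D=\mathcal T(|1-e^{i\lambda}|^2I)$. The latter has eigenvectors $\psi_j$ and eigenvalues $O(j^2/T^2)$. Since $\|F-I\|\lesssim|1-e^{i\lambda}|$, we have $E^2\le\mathcal T((F-I)^2)\lesssim\mathcal D$. Therefore $\|E\psi_j\|\lesssim j/T$. Because the square root is operator monotone, also $|E|\lesssim\mathcal D^{1/2}$. By (B.3), under every model law,

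$$\|(Q_ae)'E(Q_{a'}e)\|_q\lesssim\sum_j\frac jT\cdot\frac1{j^2}\lesssim\frac{\log T}T .$$

The same sum bounds the effect of $E$ on the means of $\widehat M$ and $\bar e\bar e'$. The projection changes $\operatorname{tr}(Q_aE)$ by at most a constant times $\sum_{j\le J}\|E\psi_j\|\lesssim J^2/T$. Hence, with $E_*=E$,

$$\operatorname{tr}(Q_aE_*)=\zeta_a+O\Big(\frac{\log^2T}T\Big),\qquad\|(Q_ae)'E_*(Q_{a'}e)\|_q\lesssim\frac{\log^2T}T .\tag{B.4}$$

*The alternative.* Now the covariance changes by $E_*=\mathcal LE\mathcal L'=E+\tilde E+\tilde E'$, where

$$\tilde E=\mathcal NE(I+\mathcal N'/2),\qquad\mathcal N=\mathcal L-I=\mathcal L(C\otimes\Pi_\delta).$$

We claim that $\|\tilde E\psi_j\|\lesssim T^{-1}\log T$. Let $y$ be a column of $(I+\mathcal N'/2)\psi_j$, with Fourier transform $\hat y$. It is a truncated sinusoid of amplitude $O(T^{-1/2})$ plus a sequence of supremum and total variation $O(T^{-1/2})$. Thus $\int|\hat y|\lesssim T^{-1/2}\log T$.

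The function $(F-I)/(1-e^{i\lambda})$ is bounded. So $(Ey)_t=w_t-w_{t-1}$ for a sequence $w$ with $\sum_t\|w_t\|^2\lesssim1$ and $\|w_0\|\lesssim\int|\hat y|$. Applying $C$ gives $(w_{t-1}-w_0)/T$, and the claim follows.

By the claim and (B.3), both $|\operatorname{tr}(Q_a\tilde E)|$ and $\|(Q_ae)'\tilde E(Q_{a'}e)\|_q$ are $\lesssim T^{-1}\log T\sum_jj^{-1}$. So (B.4) holds under the alternative too.

*Moments.* All $\|Q_a\|$ are bounded by (B.3). For the last three components of $Z$, $\|Q_a\|^2\lesssim b/T$, where $b$ is the largest bandwidth involved. Their means under $P_I$ are $O(Jb/T)$. Passing to the alternative at white noise adds at most $\|Q_a\|\,\|\mathcal L\mathcal L'-I\|$ to a mean. Passing to $F$ adds $O(T^{-2/5})$ by (B.4). This proves the moment bounds.

*Interpolation.* The spectra $F_t=I+t(F-I)$, $0\le t\le1$, lie in $\mathcal F(\ell)$. Gaussian integration by parts gives

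$$\frac d{dt}\mathbb E_{F_t}H=\sum_a\operatorname{tr}(Q_aE_*)\,\mathbb E_{F_t}\partial_aH+2\sum_{a,a'}\mathbb E_{F_t}\big[\partial_{aa'}H\,(Q_ae)'E_*(Q_{a'}e)\big].$$

By (B.4), this equals $\sum_a\zeta_a\mathbb E_{F_t}\partial_aH+O(\mathfrak mT^{-1}\log^2T)$. The same identity for $\partial_aH$ gives $\mathbb E_{F_t}\partial_aH=\mathbb E_I\partial_aH+O(\mathfrak mT^{-2/5})$. Integrating over $t$ completes the proof. $\square$

### B.2 Smoothness

**Lemma 3.**

1. *For every $q$ and all large $T$, $|\mathbb Ee^{i\xi\Xi}|\lesssim(1+|\xi|)^{-q}$ under every model law.*
2. *Under $P_I$, the same bound holds for $\mathbb E[e^{i\xi\widehat V}\mid\tilde e]$, with a nonrandom constant.*
3. *$V$ has a bounded smooth density $p$ with $p(\kappa)>0$. The functions $p(x)\mathbb E[\dot V\mid V=x]$ and $p(x)\mathbb E[v_S\mid V=x]$ have smooth versions.*

**Proof.** Fix $N$ and take $T$ so large that $J\ge N$. Let $\mathsf a\in\mathbb R^N$ be the coefficients of the first component of $e$ on $\psi_1,\dots,\psi_N$. Condition on all other sine coefficients of $e$. This fixes $\tilde e$, and hence $\widehat B$ and both correction terms in (3.3).

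The entries $\widehat S_{1i},\widehat S_{i1},\widehat M_{1i}$ for $i\ge2$ are affine in $\mathsf a$, as is $\bar e_1$. Condition on these $3m+1$ quantities as well. Then $\mathsf a$ is Gaussian on an affine subspace of dimension at least $N-3m-1$, with covariance bounded below on that subspace. Of all entries of $Z$, only $\widehat M_{11}$ still varies.

Since $\widehat B$ is upper triangular and $\Pi_\delta$ has $(1,1)$ entry $c$ for every $\delta$,

$$\Xi=\text{const}-\tfrac12c^2\widehat B_{11}^{-2}\widehat M_{11}.$$

The Hessian of $\widehat M_{11}$ in $\mathsf a$ converges to twice the Gram matrix of the integrals of the first $N$ sine functions. That matrix is positive definite. The formula for the characteristic function of a Gaussian quadratic polynomial now bounds the conditional characteristic function by

$$\big(1+c_N\xi^2\widehat B_{11}^{-4}\big)^{-(N-3m-1)/4},\qquad c_N>0 .$$

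As $\widehat B_{11}^2\le(\widehat\Omega_0)_{11}$ has bounded moments, part 1 follows. Part 2 is the same argument with $\widehat B$ replaced by $I$.

Expand $dW$ in the sine basis. The argument then also applies to $V_t=v(B_tSB_t'+tY,B_tMB_t')$, uniformly for small $|t|$, for any fixed matrix $Y$. So $\chi_t(\xi)=\mathbb Ee^{i\xi V_t}$ decays faster than any power of $\xi$, and $p$ is smooth and bounded.

Moreover, $|\partial_t^2\chi_t(\xi)|\lesssim1+\xi^2$. Landau's interpolation inequality shows that $\partial_t\chi_t(\xi)|_{t=0}$ also decays faster than any power. This derivative equals

$$i\xi\,\mathbb E\big[(\langle\dot V,X\rangle+\langle v_S,Y\rangle)e^{i\xi V}\big].$$

Fourier inversion gives the smooth versions.

Finally, condition on all but one direction of the affine subspace. Then $V=a_1-a_2(\mathsf n-a_3)^2$, where $\mathsf n$ is standard normal and independent of $(a_1,a_2,a_3)$, and $a_2>0$. Because $\mathbb P(V>\kappa)>0$, the event $a_1>\kappa'$ has positive probability for some $\kappa'>\kappa$. On a subevent of positive probability where $a_1,a_2,1/a_2,a_3$ are bounded, the conditional density is bounded below near $\kappa$. Hence $p(\kappa)>0$. $\square$

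### B.3 White Noise and the Least Favorable Spectra

Define

$$U=\langle G_1,\widehat\Omega_1-\widehat\Omega_0\rangle+\langle G_2,\widehat\Delta\rangle=\tilde e'\mathcal U\tilde e,$$

where $\mathcal U=T^{-1}\mathcal T(\Psi)$ and

$$\Psi(\lambda)=\frac{3\pi}2\{b_1g_1(b_1\lambda)-b_0g_1(b_0\lambda)\}G_1-i\{b_2r(b_2\lambda)-b_0r(b_0\lambda)\}G_2 .$$

The function $\Psi$ is continuous and, for large $T$, supported inside $(-\pi,\pi)$. The matrix $\mathcal U$ has trace zero and operator norm $O(\eta)$. The projection has rank $nJ$, so $\|U-e'\mathcal Ue\|_q\lesssim J\eta$.

Under $P_I$, Parseval's identity and the decay of the lag windows give $\mathbb EU=O(J\eta)$ and

$$\tfrac12\mathbb EU^2=\frac1T\Big(\frac{6\pi}5\gamma_1^2b_1+\frac\vartheta\pi\gamma_2^2b_2\Big)+o(\eta)=K\tau^{-1/3}\eta+o(\eta).\tag{B.5}$$

**Lemma 4.** *Let $\alpha_T=\alpha+O(\eta)$, and take expectations under $P_I$.*

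1. *$x_T-\kappa=o(\eta^{1/2})$.*
2. *$\pi_T(\alpha')=k\alpha'+\mathbb E(L-k)_++o(\eta)$, uniformly over $\alpha'=\alpha+O(\eta)$.*
3. *$\mathbb E(L-k)_+-\mathbb E(L-k)\varphi_\tau=kp_0K\tau^{-1/3}\eta+o(\eta)$.*
4. *If $\|\omega-U\|_q\lesssim T^{-2/5}$ for all $q$, then $\sup_\varphi\mathbb E[(L-k-k\omega)(\varphi-\varphi_\tau)]=o(\eta)$.*

**Proof.** By (B.1) and Lemma 2, outside an event of probability $O(T^{-q})$ we have $|U|\le T^{-1/4}$ and

$$|\widehat V-V|+|\log L-\widehat V|+|\Xi-\widehat V+U|\le T^{-3/8}.$$

In part 4 we may also assume $|\omega-U|\le T^{-3/8}$. The exceptional event is negligible in every expectation below, by Hölder's inequality and $\|L\|_{q_0}\lesssim1$.

Let $p_T$ be the conditional density of $\widehat V$ given $\tilde e$. By Lemma 3, it and its derivative are bounded by a constant. By (B.3), $\widehat V$ differs in $L^2$ by $O(J^{-1/2})$ from its value at $e-\tilde e$, which is independent of $\tilde e$. Thus $\mathbb E[e^{i\xi\widehat V}\mid\tilde e]\to\mathbb Ee^{i\xi V}$ in probability. Fourier inversion and dominated convergence give

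$$\big\|\sup_x|p_T(x)-p(x)|\,\big\|_q\to0 .\tag{B.6}$$

*Part 1.* The variable $U$ is a function of $\tilde e$. So, uniformly in $x$,

$$P_I(\Xi>x)=P_I(\widehat V>x)-\mathbb E[Up_T(x)]+O(T^{-3/8})=\mathbb P(V>x)+o(\eta^{1/2}).$$

The claim follows from $p_0>0$.

*Part 2.* The distribution functions of $\log L$ and $V$ differ by $O(T^{-3/8})$. The Neyman–Pearson test of size $\alpha'$ therefore has threshold $k+O(T^{-3/8})$. It differs from $1\{L>k\}$ with probability $O(T^{-3/8})$. Its value of $\mathbb E(L-k)\varphi$ is thus $\mathbb E(L-k)_++O(T^{-3/4})$.

*Part 3.* Put $\rho=|x_T-\kappa|+T^{-3/8}=o(\eta^{1/2})$. The left side equals $\mathbb E|L-k|1_{\mathcal A}$, where $\mathcal A$ is the event that $\varphi_\tau\ne1\{L>k\}$. Let $\mathcal A'$ be the event that $\widehat V-\kappa$ lies between $0$ and $U$.

The two events differ only if $\widehat V-\kappa$ is within $\rho$ of $0$ or of $U$. On their union, $|\widehat V-\kappa|\le|U|+\rho$ and $|L-k|=k|\widehat V-\kappa|+O(\rho+U^2)$. Conditioning on $\tilde e$ gives

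$$\mathbb E|L-k|1_{\mathcal A}=k\,\mathbb E|\widehat V-\kappa|1_{\mathcal A'}+O\big(\mathbb E[(\rho+U^2)(\rho+|U|)]\big)+o(\eta)=\frac k2\,\mathbb E[U^2p_T(\kappa)]+o(\eta).$$

Now apply (B.5) and (B.6).

*Part 4.* For every $\varphi$, the expectation is at most that of $|L-k(1+\omega)|$ on the event where $\varphi_\tau\ne1\{L>k(1+\omega)\}$. Since $\log(1+\omega)=U+O(T^{-3/8})$, this event implies $|\widehat V-U-\kappa|\lesssim\rho$. It therefore has probability $O(\rho)$, and the integrand is $O(\rho)$ on it. The product is $o(\eta)$. $\square$

Let $\tau'=\tau(1-T^{-1/5})$. Let $Q_\pm$ be the law of Gaussian increments $e_t$ with spectrum

$$F_\pm=I\pm2\tau'T^{-1}\Psi .$$

Let $B_\pm$ be the upper triangular root of $F_\pm(0)$ with positive diagonal, and put $\tilde F_\pm=B_\pm^{-1}F_\pm B_\pm^{-1\prime}$.

**Lemma 5.** *For large $T$, $\tilde F_\pm\in\mathcal F(\ell)$, so that $Q_\pm\in\mathcal P_0$. Moreover,*

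$$\beta(\tilde F_\pm)=\pm\tfrac12K\tau^{2/3}\eta+o(\eta).$$

*Under $P_I$, the variables $\omega_\pm=\pm\tau^{-1}(dQ_\pm/dP_I-1)$ satisfy $\|\omega_\pm-U\|_q\lesssim T^{-2/5}$.*

**Proof.** We have $\sup_\lambda\|F_\pm-I\|\lesssim\eta$. By $|1-g_1(x)|\le x^2$ and (A.1), for a suitable antisymmetric $A$,

$$\|\operatorname{Re}F_\pm-F_\pm(0)\|\le\frac{3\pi\tau'\gamma_1}T(b_1^3+b_0^3)\lambda^2,\qquad\|\operatorname{Im}F_\pm-A\lambda\|\le\frac{2\tau'\gamma_2}T(b_2^3+b_0^3)\lambda^2 .$$

By (3.2), both right sides are at most $(\tau'/\tau)(1+O(T^{-2/5}))\ell^2\lambda^2$. Normalizing by $B_\pm$ multiplies them by at most $1+O(\eta)$. So $\tilde F_\pm\in\mathcal F(\ell)$ for large $T$.

Suppose $\gamma_1>0$. On $0\le\lambda\le1/b_1$,

$$\operatorname{Re}\tilde F_\pm-I=\mp\ell^2\lambda^2G_1/\gamma_1+o(\lambda^2).$$

Suppose $\gamma_2>0$. By (A.1), wherever $\lambda>0$ and $g_2(b_2\lambda)\ne0$,

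$$\operatorname{Im}\tilde F_\pm-\tilde A\lambda=\mp\ell^2\lambda^2\operatorname{sign}\{g_2(b_2\lambda)\}\,G_2/\gamma_2+o(\lambda^2),$$

where $\tilde A=B_\pm^{-1}AB_\pm^{-1\prime}$. The spectra $\tilde F_\pm$ are uniformly Lipschitz, so their Fejér means differ from them by $O(T^{-1}\log T)$. Substituting in (B.2), and treating $|\lambda|\le T^{-2}$ as in Lemma 1, gives the value of $\beta(\tilde F_\pm)$.

Finally, the covariance under $Q_\pm$ is $I\pm2\tau'\mathcal U$, with $\operatorname{tr}\mathcal U=0$ and $\|\mathcal U\|^2\lesssim\eta$. Expanding the Gaussian log likelihood gives $\log(dQ_\pm/dP_I)=\pm\tau'e'\mathcal Ue+O(\eta)$ in $L^q$. Its exponential moments of every fixed order are bounded. Hence $dQ_\pm/dP_I-1=\pm\tau'e'\mathcal Ue+O(\eta)$ in $L^q$, which gives the last claim. $\square$

### B.4 The Main Results

**Proof of Proposition 1.** Let $\varrho$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $h=T^{-1/100}$ and

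$$f(y)=\int_{-\infty}^{(y-x_T)/h}\varrho .$$

By Lemma 3 and Fourier inversion, replacing $\varphi_\tau$ by $f(\Xi)$ changes its expectation under any model law by $O(T^{-q})$.

Multiply $f(\Xi)$ by a smooth cutoff that equals one for $\|\widehat\Omega_0-I\|\le1/4$ and zero for $\|\widehat\Omega_0-I\|\ge1/2$. By Lemma 2, this is equally negligible. The resulting function $H(Z)$ satisfies the hypothesis of Lemma 2 with $\mathfrak m\lesssim h^{-3}$.

In $\mathbb E_I\partial_aH$, replace $Z$ by $(S,M,0,0,0)$. By (B.1) and Lemma 2, the error is $O(h^{-3}T^{-1/3})$. After multiplication by $\zeta_a$ it is $O(h^{-3}T^{-11/15})=o(\eta)$. Differentiating (3.3) at this point gives

$$P_F\varphi_\tau-P_I\varphi_\tau=\mathbb E\Big[f'(V)\big\{\langle v_S-G_2,A_0\rangle+\langle G_1-\dot V,O_0\rangle+\beta(F)\big\}\Big]+o(\eta).$$

Under the alternative, integrate the expansion of Lemma 2 over $\mu$. This inserts a factor $L$ in the expectations under $P_I$. By (B.1) and Hölder's inequality, $\|L-e^V\|_{q_1}\lesssim T^{-2/5}$ for some $q_1>1$. Hence the same formula holds for $\bar P_F\varphi_\tau-\bar P_I\varphi_\tau$, with $e^Vf'(V)$ in place of $f'(V)$.

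The kernel $\varrho$ has integral one, and all its higher moments vanish. By part 3 of Lemma 3, up to $O(T^{-q})$ the two expectations equal the conditional mean of the braces at $V=x_T$, multiplied by $p(x_T)$ and by $e^{x_T}p(x_T)$, respectively.

The matrix $A_0$ is antisymmetric. By the definitions of $G_1$ and $G_2$, the first two terms in the braces therefore have conditional mean zero at $V=\kappa$. At $V=x_T$ their conditional mean is $O(|x_T-\kappa|T^{-2/5})=o(\eta)$. Thus, uniformly in $F$,

$$P_F\varphi_\tau-P_I\varphi_\tau=p_0\beta(F)+o(\eta),\qquad\bar P_F\varphi_\tau-\bar P_I\varphi_\tau=kp_0\beta(F)+o(\eta).\tag{B.7}$$

The first claim follows from Lemmas 1 and 5. For the second, part 2 of Lemma 4 and (B.7) give

$$\Lambda(\varphi_\tau,F)=\mathbb E(L-k)_+-\mathbb E(L-k)\varphi_\tau+o(\eta),$$

and part 3 of Lemma 4 evaluates the right side. $\square$

**Proof of Theorem 1.** Choose $\tau$ so that $d=\frac12p_0K\tau^{2/3}$. Then

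$$kp_0K\tau^{-1/3}=\Big(\frac{k^2p_0^3K^3}{2d}\Big)^{1/2}.$$

The upper bound follows by applying Proposition 1 with a slightly smaller parameter and letting that parameter increase to $\tau$.

For the lower bound, let $D(\varphi)\le d\eta$. Apply part 4 of Lemma 4 with $\omega_+$ and with $\omega_-$, and average the two inequalities. This gives

$$\mathbb E(L-k)(\varphi-\varphi_\tau)\le\frac k{2\tau}\big\{(Q_+\varphi-Q_-\varphi)-(Q_+\varphi_\tau-Q_-\varphi_\tau)\big\}+o(\eta).$$

Since $Q_\pm\in\mathcal P_0$, the first difference in braces is at most $2d\eta$. By invariance, (B.7) and Lemma 5, the second equals $2d\eta+o(\eta)$. So the left side is at most $o(\eta)$, uniformly in $\varphi$.

As $P_I\varphi=\alpha+O(\eta)$, parts 2 and 3 of Lemma 4 give

$$\Lambda(\varphi,I)=\mathbb E(L-k)_+-\mathbb E(L-k)\varphi+o(\eta)\ge kp_0K\tau^{-1/3}\eta+o(\eta).\qquad\square$$

**Proof of Theorem 2.** Take $\tau=1$. Then $\mathbb E(L-k-k\omega_+)\varphi=\bar P_I\varphi-kQ_+\varphi$. If $\varphi$ has level $\alpha$ on $\mathcal P_0$, then $Q_+\varphi\le\alpha$. Part 4 of Lemma 4, with $\alpha_T=\alpha$, gives

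$$\bar P_I\varphi\le\bar P_I\varphi_1-k(Q_+\varphi_1-\alpha)+o(\eta).$$

Proposition 1 gives $\bar P_I\varphi_1=\pi_T(\alpha)-kp_0K\eta+o(\eta)$. By (B.7) and Lemma 5, $Q_+\varphi_1-\alpha=\frac12p_0K\eta+o(\eta)$. This proves the upper bound on power.

Conversely, fix $\epsilon>0$ and take $\alpha_T=\alpha-(\frac12p_0K+\epsilon)\eta$. By Proposition 1, $\varphi_1$ has level $\alpha$ on $\mathcal P_0$ for large $T$. Its power is

$$\pi_T(\alpha_T)-kp_0K\eta+o(\eta)=\pi_T(\alpha)-k\big(\tfrac32p_0K+\epsilon\big)\eta+o(\eta),$$

by part 2 of Lemma 4. Letting $\epsilon$ tend to zero slowly completes the proof. $\square$
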